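# The Number of Transitions in the Deformation Method for Minimizing a Quadratic Form Subject to Randomly Perturbed Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Zahl proved that when a positive definite quadratic form in $n$ variables is deformed linearly, its minimizer subject to $p$ linear inequalities changes its set of tight inequalities only finitely often.

This paper bounds the expected number of changes when the inequalities, scaled to have coefficient vectors of length at most one, receive independent Gaussian errors of standard deviation $\sigma\le(n\log p)^{-1/2}$ in all coefficients and right sides. For every linear deformation fixed before the errors are drawn, the expectation is $O(n^{5/2}\sigma^{-1}\sqrt{\log p})$. The constant is absolute, however badly conditioned the forms may be.

Under the same assumptions Zahl's complete algorithm for a quadratic form, including its starting procedure, makes $O(n^{3}\sigma^{-1}\sqrt{\log 3n\,\log p})$ changes on the average. An example shows that the exponent of $1/\sigma$ cannot be lowered in either bound, even at the price of an arbitrary polynomial in $n$ and $p$.

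## 1. INTRODUCTION

Many methods of quadratic programming follow the solution while an easy problem is changed into the given one. Usually the change is made in a right side or a linear term, and the solution moves along a polygon. In the method of Zahl [1] the matrix of the quadratic is changed, and the solution moves along rational curves. Zahl recommended the method for problems with very many inequalities, but his theory shows only that the number of steps is finite. The purpose here is to estimate that number.

Let $U$ be the region

$$a_i'x\ge b_i,\qquad i=1,\dots,p, \tag{1.1}$$

where $x$ has $n$ coordinates and $p\ge3$. Let

$$R(t)=(1-t)R_0+tR_1,\qquad 0\le t\le1, \tag{1.2}$$

where $R_0\ne R_1$ are symmetric and positive definite. Write $x(t)$ for the minimizer of $x'R(t)x$ over $U$, and $I(t)$ for the set of inequalities tight at $x(t)$. A change of $I(t)$ is a *transition*. Let $N$ be the number of transitions, with $N=0$ if $U$ is empty.

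In the worst case $N$ is exponential in $n$. This is known for other parametric quadratic programs [2], and is shown for the present ones in Section 5. We therefore use the smoothed analysis of Spielman and Teng [3], and assume

$$g_i=(a_{i1},\dots,a_{in},b_i)=\bar g_i+\sigma\xi_i,\qquad \|\bar g_i\|\le1, \tag{1.3}$$

where the $\xi_i$ are independent standard Gaussian vectors. The vectors $\bar g_i$ and the matrices $R_0,R_1$ are arbitrary but do not depend on the $\xi_i$. The matrices are not perturbed. The principal result is that, for every $\sigma>0$,

$$\mathbb E N\le C\,n^{5/2}\sqrt{\log p}\,\Big(\frac1\sigma+\sqrt{n\log p}\Big). \tag{1.4}$$

Here and below $C$ and $c$ denote positive absolute constants, not always the same.

The closest earlier work concerns a linear objective turned in a fixed plane, with perturbed $a_i$ and right sides equal to one. Vershynin [4] obtained the first bound polynomial in $\log p$. For small $\sigma$, Dadush and Huiberts [5] proved $O(n^2\sigma^{-2}\sqrt{\log p})$, and Huiberts, Lee and Zhang [6] proved $n^{13/4}\sigma^{-3/2}$ up to logarithmic factors. The model differs somewhat from ours, but for $\sigma\le(n\log p)^{-1/2}$ the bound (1.4) is of no larger order than either. Bach and Huiberts [7] reach the exponent $1/2$ by letting the algorithm choose one objective at random. Section 5 shows that this exponent is not available for a prescribed deformation.

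For quadratic objectives, Li and Singer [8] gave a polynomial smoothed bound for the polygonal path of the lasso, and Todd [9] analyzed complementary pivoting under random signs. Convex quadratic programs can be solved in polynomial time by other means [10], but this gives no bound on $N$. I know of no earlier polynomial smoothed bound for a general deformation (1.2).

The proof looks at each transition from both sides. On one side a slack is approaching zero, and on the other a multiplier is. Either may be moving very fast, but the product of the two speeds is bounded by the square of a quantity $\psi$ which depends only on $x(t)$ and the deformation. Thus one of the two remains small for some time, and the errors make this improbable. It then remains to bound the integral of $\psi$, and this can be done for every polyhedron without reference to the condition of $R_0$ and $R_1$.

The joint use of slacks and multipliers is taken from [6, 7]. Moving the tight inequalities to show that multipliers are seldom small goes back to [3, 5], and the random deletion in Proposition 2 is the device of Clarkson and Shor [11]. The main additions are the product inequality (2.8) and Proposition 1.

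Section 2 contains definitions and preliminary facts. Section 3 proves (1.4), in a sharper form depending on the rank of $R_1-R_0$. Section 4 treats the complete algorithm, Section 5 gives the example, and Section 6 disposes of degeneracy. Quadratics with a linear term, and hence Zahl's extension to linear programming, are not covered. The powers of $n$ and $\log p$ are not claimed to be the best possible.

## 2. DEFINITIONS AND PRELIMINARIES

Zahl's starting procedure adds a variable $x_0$ to the left side of every inequality. Its coefficient is exactly $1$ and carries no error. Call such a problem *augmented*. Sections 2, 3 and 6 apply to both kinds of problem. Let $m$, equal to $n$ or $n+1$, be the number of variables. In the augmented case $x$, $a_i$ and $R(t)$ include the extra coordinate, while $g_i$ retains the meaning (1.3). Put

$$X=X(x)=(1+x_1^2+\dots+x_n^2)^{1/2}.$$

For fixed $x$, the relative slack $(a_i'x-b_i)/X$ is Gaussian with standard deviation $\sigma$.

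Logarithms are natural, and $L=n\log p$. In Sections 2 and 3 we may assume

$$\sigma\le L^{-1/2}. \tag{2.1}$$

For larger $\sigma$, multiply every $g_i$ by $L^{-1/2}/\sigma$. This leaves $U$ unchanged. In the augmented case it merely rescales $x_0$, which replaces $R(t)$ by a congruent family.

Let $V=x'R(t)x$. At the solution there are multipliers $\lambda_j\ge0$ with $Rx=\sum\lambda_ja_j$, the sum being over $I(t)$. Hence

$$(Rx,V)=\sum_{j\in I(t)}\lambda_j\,(a_j,b_j). \tag{2.2}$$

Write $\ell=\sum\lambda_j$. For a set $I$ of indices whose $a_j$ are linearly independent, let $x_I(t)$ minimize $x'R(t)x$ subject to $a_j'x=b_j$, $j\in I$.

Suppose that $a_i$ is independent of the $a_j$, $j\in I$, and set

$$\varphi(t)=a_i'x_I(t)-b_i .$$

Let $S$ be the subspace orthogonal to the $a_j$, $j\in I$. Define $w\in S$ by $v'Rw=a_i'v$ for all $v\in S$, and put $H=w'Rw=a_i'w>0$. Then $x_{I\cup\{i\}}=x_I-(\varphi/H)w$. Since $Rw-a_i$ is orthogonal to $S$, the multiplier of $i$ at this point is

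$$\lambda_i=-\varphi/H. \tag{2.3}$$

Let a dot denote differentiation with respect to $t$. For $v\in S$ we have $v'Rx_I=0$, and so $v'R\dot x_I=-v'\dot Rx_I$. As $\dot x_I\in S$, it follows that for every real $\gamma$

$$\dot\varphi=w'R\dot x_I=-w'(\dot R-\gamma R)x_I .$$

The Cauchy–Schwarz inequality now gives

$$\dot\varphi^2\le H\,D(x_I,t),\qquad D(x,t)=\min_\gamma\ x'(\dot R-\gamma R)R^{-1}(\dot R-\gamma R)x. \tag{2.4}$$

The following fact is proved in Section 6.

> **(2.5)** With probability one, either $U$ is empty or the following statements hold. The vectors $a_j$, $j\in I(t)$, are independent for every $t$. There are at most $2mp^m$ transition points, all interior to $[0,1]$. At other points all multipliers in (2.2) are positive. At each transition point there are a nonempty set $I$ and an index $i$ such that $\varphi$ has a simple zero there, and nearby $I(t)=I$ where $\varphi>0$ and $I(t)=I\cup\{i\}$ where $\varphi\le0$.
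>
> Moreover, a prescribed $t$ is a transition point with probability zero.

Let $G$ be the event that, for all $i$ and all $I$ with $|I|\le n$ and $i\notin I$,

$$\begin{aligned}
\|(a_i,b_i)\|&\le\Lambda,\\
\sum_{j\in I}\xi_j'(\bar g_j-g_i)&\le C\sqrt{nL},\\
\sum_{j\in I}\|\xi_j\|^2&\le(n+1)|I|+C\big(n\sqrt L+L\big).
\end{aligned} \tag{2.6}$$

Here $\Lambda\ge1$ is an absolute constant. Given $g_i$ satisfying the first line, the sum in the second line is centered Gaussian with variance at most $n(1+\Lambda)^2$. The first and third lines are governed by (2.1) and the standard bound

$$\Pr\{\chi_d^2>d+2\sqrt{dz}+2z\}\le e^{-z}.$$

There are $e^{O(L)}$ conditions in all, and $2mp^m=e^{O(L)}$. We may therefore choose $\Lambda$, and then $C$, so that $G$ fails with probability at most $1/(2mp^m)$. By (2.5), its failure contributes at most $1$ to $\mathbb EN$.

For $x\ne0$ define

$$Z=\frac{\|(x,1)\|\,\|(Rx,V)\|}{V}\ge1,\qquad \psi(x,t)=\Big(\frac{D}{VZ}\Big)^{1/2}. \tag{2.7}$$

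Put $\psi(0,t)=0$. Any function of the solution of an infeasible problem is also taken to be $0$. For given $R_0,R_1$ the function $\psi$ is bounded, since $\psi^2\le D/V$. It is continuous along any solution path, since $x(t)$ is continuous and is either always or never zero.

On $G$, equation (2.2) gives $\|(Rx,V)\|\le\Lambda\ell$. Also $\|(x,1)\|\le\Lambda X$ whenever some inequality $j$ is tight. In the augmented case this follows from $|x_0|\le\|g_j\|X$, and otherwise it is immediate. Hence, on $G$, at every transition point,

$$\frac{|\dot\varphi|}{X}\cdot\frac{|\dot\varphi|}{H\ell}\le\frac{D}{X\ell}\le\Lambda^2\psi^2. \tag{2.8}$$

The first factor is the speed of the relative slack. By (2.3), the second is the speed of the relative multiplier $\lambda_i/\ell$.

## 3. THEORY OF THE BOUND

Let $k$ be the rank of $R_1-R_0$. The first proposition involves no probability.

**Proposition 1.** For every polyhedron $U$,

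$$\int_0^1\psi(x(t),t)\,dt\le C\sqrt{km\log(3m/k)} .$$

*Proof:* We may suppose that $U$ is nonempty and does not contain the origin. Diagonalize $R_0$ and $R_1$ simultaneously by a congruence, and split their difference into its positive and negative parts. This gives

$$R(t)=F+(1-t)E_0+tE_1,$$

where $F$ is positive definite and $E_0,E_1$ are positive semidefinite of rank at most $k$. Put $q=t\,x'E_1x/V$, so that $0\le q\le1$. Since $0\preceq tE_1\preceq R$,

$$x'(tE_1-qR)R^{-1}(tE_1-qR)x\le Vq(1-q).$$

The corresponding inequality holds for $(1-t)E_0$. By the triangle inequality and the symmetry between the two ends, it is enough to bound

$$\int_0^1 f\,\frac{dt}t,\qquad f=\Big(\frac{q(1-q)}{Z}\Big)^{1/2}.$$

We may assume $E_1\neq0$. The range $t\ge1/2$ contributes less than $1$. From now on let $t\le1/2$ and $\tau=\log t$.

We first bound $q$ and $1-q$ in terms of eigenvalues. Suppose $R=P+\tilde P$, with both terms positive semidefinite, and put $B=\tilde P+V\,\mathrm{Id}$. Let $\theta_j$ be the eigenvalues of $B^{-1}P$, and let $z=(P+B)x=Rx+Vx$. Simultaneous diagonalization of $P$ and $B$ shows that

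$$x'Px\le\max_j\frac{\theta_j}{(1+\theta_j)^2}\;z'B^{-1}z .$$

Now $z'B^{-1}z\le\|z\|^2/V$, and $\|z\|\le\|Rx\|+V\|x\|\le VZ$. Therefore

$$\frac{x'Px}{V}\le Z^2\max_{\theta_j>0}e^{-|\log\theta_j|}. \tag{3.1}$$

Next we replace these eigenvalues by ones which move monotonically. The minimum value $V(t)$ has derivative $x'\dot Rx$, because the minimizer is unique and continuous. Thus

$$\frac{d\log V}{d\tau}=q-\frac{t\,x'E_0x}{V},\qquad 0\le\frac{t\,x'E_0x}{V}\le\frac t{1-t}.$$

Define $\rho$ by $d\log\rho/d\tau=q$, with $\rho=V$ at $t=1/2$. Integration gives $\rho\le V\le2\rho$. Also the matrix $K=F+(1-t)E_0$ satisfies $R_0/2\preceq K\preceq R_0$.

Let $u_j$ and $v_j$ be the logarithms of the ordered nonzero eigenvalues of

$$(R_0+\rho\,\mathrm{Id})^{-1}\,tE_1\qquad\text{and}\qquad(tE_1+\rho\,\mathrm{Id})^{-1}R_0,$$

respectively. There are at most $k$ of the $u_j$, and $m$ of the $v_j$. Apply (3.1) with $P=tE_1$ and with $P=K$. Replacing $K,V$ by $R_0,\rho$ changes each eigenvalue by a factor of at most $4$, so

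$$q\le4Z^2\max_je^{-|u_j|},\qquad 1-q\le4Z^2\max_je^{-|v_j|}. \tag{3.2}$$

At any fixed nonzero vector, the form $R_0+\rho\,\mathrm{Id}$ has logarithmic derivative in $[0,q]$ with respect to $\tau$. The form $tE_1+\rho\,\mathrm{Id}$ has logarithmic derivative in $[q,1]$. By the minimax characterization of eigenvalues, $u_j$ and $v_j$ are Lipschitz in $\tau$, and almost everywhere

$$\frac{du_j}{d\tau}\ge1-q,\qquad-\frac{dv_j}{d\tau}\ge q. \tag{3.3}$$

In particular each is monotone, and can be used as a variable of integration.

Take $0<\eta<1$, and divide the range of $\tau$ into three sets.

(i) Where $q\le1/2$, (3.2) and (3.3) give

$$f\le(q/Z^2)^{1/4}\le2\sqrt2\sum_je^{-|u_j|/4}\,\frac{du_j}{d\tau}.$$

The integral over this set is at most $Ck$.

(ii) Where $q>1/2$ and $1-q\ge\eta$, the first part of (3.2) gives $Z^{-2}\le8\max_j e^{-|u_j|}$. Hence

$$f\le\frac{1-q}{\sqrt{\eta Z}}\le\frac{8^{1/4}}{\sqrt\eta}\sum_je^{-|u_j|/4}\,\frac{du_j}{d\tau}.$$

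The integral is at most $Ck/\sqrt\eta$.

(iii) Where $q>1/2$ and $1-q<\eta$, we have both $f\le\sqrt\eta$ and $f\le(\eta(1-q)/Z^2)^{1/4}$. Hence

$$f\le2\sum_j\min\Big\{\sqrt\eta,\ (4\eta)^{1/4}e^{-|v_j|/4}\Big\}\Big(-\frac{dv_j}{d\tau}\Big).$$

The integral is at most $Cm\sqrt\eta\,\log(4/\eta)$.

The choice $\eta=k/(m\log(3m/k))$ gives the assertion. Q.E.D.

The next two propositions concern a fixed value of $t$. In both, $x$ is the solution and $\varepsilon$ is a nonrandom, nonnegative, measurable function on $x$ space. Let $x^{(i)}$ be the solution when inequality $i$ is deleted. Let $x^*$ be the solution when each inequality is deleted independently with probability $1/(m+1)$.

**Proposition 2.** Suppose $\varepsilon\le\sigma/\sqrt{2\log p}$ everywhere. The expected number of indices $i$ with $0<a_i'x-b_i\le\varepsilon(x)X(x)$ is at most

$$\frac C\sigma\Big(n\sqrt{\log p}\ \mathbb E\,\varepsilon(x^*)+\frac1p\sum_i\mathbb E\,\varepsilon(x^{(i)})\Big).$$

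*Proof:* Put $\beta=\sqrt{2\log p}$. If $\zeta$ is Gaussian with mean $\mu\sigma$ and standard deviation $\sigma$, and $0\le\varepsilon\le\sigma/\beta$, then

$$\Pr\{0<\zeta\le\varepsilon\}\le\frac{C\varepsilon}\sigma\Big(\beta\Pr\{\zeta<0\}+\frac1p\Big). \tag{3.4}$$

Indeed, if $\mu\ge\beta+1$, the density on $[0,\varepsilon]$ is at most $1/(p\sigma)$. If $\mu<\beta+1$, the density at any point of $[0,\sigma/\beta]$ is at most $e^6$ times the density at any point of $[-\sigma/\beta,0]$.

If inequality $i$ has positive slack at $x$, then $x=x^{(i)}$. The point $x^{(i)}$ is independent of $g_i$. Condition on the other inequalities, apply (3.4) to the relative slack of $i$ at $x^{(i)}$, and sum over $i$. It remains only to show that

$$\mathbb E\sum_i\varepsilon(x^{(i)})\,\mathbf 1\{x^{(i)}\text{ violates }i\}\le e(m+1)\,\mathbb E\,\varepsilon(x^*). \tag{3.5}$$

Fix the data, and suppose that $x^{(i)}$ exists and violates $i$. Its optimality is certified by multipliers on at most $m$ inequalities. If these are retained and $i$ is deleted, then $x^*=x^{(i)}$. This has probability at least

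$$\frac1{m+1}\Big(1-\frac1{m+1}\Big)^m\ge\frac1{e(m+1)}.$$

The points $x^{(i)}$ in question are distinct, since each violates only its own inequality. The events $x^*=x^{(i)}$ are thus disjoint, and (3.5) follows. Q.E.D.

**Proposition 3.** Assume (2.1), and suppose $\varepsilon\le1/2$ everywhere. Let $M$ be the number of $i\in I(t)$ with $\lambda_i\le\varepsilon(x)\ell$. Then

$$\mathbb E(M\mathbf 1_G)\le\frac{Cn^2\sqrt{\log p}}\sigma\ \mathbb E\,\varepsilon(x).$$

*Proof:* Fix $J$ with $2\le|J|\le m$, fix $i\in J$, and put $I=J\setminus\{i\}$. Let $\Omega_J$ be the set of data for which $I(t)=J$, the $a_j$ with $j\in J$ are independent, and their multipliers are positive. Let $\Omega$ be the part of $\Omega_J\cap G$ on which $\lambda_i\le\varepsilon(x)\ell$. By (2.5), $\mathbb E(M\mathbf 1_G)$ is the sum of $\Pr(\Omega)$ over all $J$ and $i$.

For $s\ge0$, define a linear map $T_s$ of the data by

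$$g_j\mapsto g_i+e^s(g_j-g_i),\qquad j\in I,$$

all other inequalities being unchanged. Each new inequality is an affine combination of two old ones, so a coefficient $1$ of $x_0$ is preserved. For data in $\Omega_J$, the inequalities of $J$ remain tight at $x$. Equation (2.2) continues to hold, with the positive multipliers

$$e^{-s}\lambda_j\quad(j\in I),\qquad \lambda_i+(1-e^{-s})(\ell-\lambda_i).$$

Thus $T_s$ maps $\Omega_J$ into itself, preserves $x$ and $\ell$, and increases the quantity

$$r=-\log(1-\lambda_i/\ell)$$

by exactly $s$. On $\Omega$ we have $0<r\le2\varepsilon(x)$.

Put $\kappa=e^s-1$ and $W=\sqrt{nL}/\sigma$. The change in the logarithm of the density under $T_s$, plus the logarithm of the Jacobian, is

$$-\kappa\sum_{j\in I}\|\xi_j\|^2-\frac\kappa\sigma\sum_{j\in I}\xi_j'(\bar g_j-g_i)-\frac{\kappa^2}{2\sigma^2}\sum_{j\in I}\|g_j-g_i\|^2+(n+1)|I|\log(1+\kappa).$$

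By (2.1), each of $n\sqrt L$, $L$ and $\sqrt n/\sigma$ is at most $W$. Using (2.6) and $\log(1+\kappa)\ge\kappa-\kappa^2/2$, we see that on $G$ the displayed expression is at least $-C(\kappa W+\kappa^2W^2)$. Hence

$$\Pr(T_s\Omega)\ge c\Pr(\Omega),\qquad0\le s\le1/W .$$

A given point of $\Omega_J$ belongs to $T_s\Omega$ only if its value of $r$ satisfies $0<r-s\le2\varepsilon(x)$. Integration over $s$ therefore gives

$$\frac cW\Pr(\Omega)\le\int_0^{1/W}\Pr(T_s\Omega)\,ds\le2\,\mathbb E\big(\varepsilon(x)\mathbf 1_{\Omega_J}\big).$$

There are at most $m$ choices of $i$ for each $J$, and the sets $\Omega_J$ are disjoint. Summation yields the bound $CmW\,\mathbb E\,\varepsilon(x)$. Q.E.D.

**Proposition 4.** Assume (1.3), with $p\ge3$ and any $\sigma>0$. Let $R_0,R_1$ be fixed positive definite matrices whose difference has rank $k\ge1$. Then, whether or not the problem is augmented,

$$\mathbb EN\le C\,n^2\sqrt{k\log(3m/k)\,\log p}\ \Big(\frac1\sigma+\sqrt{n\log p}\Big). \tag{3.6}$$

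In particular, (1.4) holds.

*Proof:* Assume (2.1). Divide $[0,1]$ into equal intervals of length $\Delta$. At each division point $t$ put

$$\varepsilon_1(x)=2\Lambda\sqrt n\,\Delta\,\psi(x,t),\qquad\varepsilon_2(x)=\frac{2\Lambda}{\sqrt n}\,\Delta\,\psi(x,t).$$

Let $S_t$ be the count in Proposition 2 for $\varepsilon_1$, and $M_t$ the count in Proposition 3 for $\varepsilon_2$. Since $\psi$ is bounded, both propositions apply when $\Delta$ is small.

Fix data in $G$ satisfying (2.5), and consider a transition point. There $\dot\varphi\ne0$, so $\psi>0$. By (2.8), at least one of

$$\frac{|\dot\varphi|}X\le\Lambda\sqrt n\,\psi,\qquad\frac{|\dot\varphi|}{H\ell}\le\frac{\Lambda\psi}{\sqrt n}$$

holds. In the first case take the nearest division point on the side where $\varphi>0$. By continuity, $i$ is counted in $S_t$ at that point for all sufficiently small $\Delta$. In the second case take the nearest division point on the side where $\varphi<0$. By (2.3), $i$ is then counted in $M_t$. For small $\Delta$, different transitions use different division points. Thus

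$$N\mathbf 1_G\le\liminf_{\Delta\to0}\sum_t(S_t+M_t\mathbf 1_G).$$

Apply Fatou's lemma and Propositions 2 and 3. The resulting Riemann sums converge by bounded convergence, and we obtain

$$\mathbb E(N\mathbf 1_G)\le\frac{Cn^{3/2}\sqrt{\log p}}\sigma\ \mathbb E\int_0^1\Big[\psi(x(t),t)+\psi(x^*(t),t)+\frac1p\sum_i\psi(x^{(i)}(t),t)\Big]dt .$$

Here the same random deletion is used for all $t$. Each of $x(t)$, $x^*(t)$, $x^{(i)}(t)$ is then the solution path for a fixed polyhedron, so Proposition 1 bounds its integral. Adding $1$ for the failure of $G$ proves (3.6) under (2.1). The rescaling described after (2.1) gives the general case. Finally, $k\log(3m/k)\le Cn$ for $1\le k\le m$, which gives (1.4). Q.E.D.

## 4. THE BOUND FOR THE COMPLETE ALGORITHM

Zahl's algorithm for a positive definite matrix $R=\{r_{ij}\}$ introduces the variables one at a time. Stage $j$ solves the problem with $x_{j+1}=\dots=x_n=0$. The first stage is solved by inspection, and each later one consists of two subproblems.

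(1) The term $(r_{jj}+t)x_j^2$ is added to the form of stage $j-1$, and $t$ decreases from $\infty$ to $0$.

(2) The cross terms $2t\sum_{i<j}r_{ij}x_ix_j$ are added, and $t$ increases from $0$ to $1$.

If the first stage is infeasible, which is Zahl's degeneracy of Type 1, the problem is augmented and $x_0^2$ is added to the form. The variable $x_0$ is introduced first. After the last stage its coefficient in the form is increased to infinity. If $U$ is nonempty, the solution tends to that of the original problem. If $U$ is empty, $x_0$ stays above a positive constant.

**Proposition 5.** Assume (1.3), with $p\ge3$ and $\sigma>0$, and let $R$ be any fixed positive definite matrix. With probability one the algorithm meets no degeneracy of Type 2 or 3 (see Section 6). Its expected total number of transitions is at most

$$C\,n^3\sqrt{\log3n\,\log p}\ \Big(\frac1\sigma+\sqrt{n\log p}\Big).$$

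*Proof:* The data determine which of two chains of subproblems is followed, the plain or the augmented one. The deformations in each chain are fixed in advance. It is therefore enough to bound the expected number of transitions in both chains together. They contain at most $4n+1$ subproblems.

Each subproblem uses some of the columns of (1.1), and so satisfies (1.3) with at most $n$ perturbed variables. Each deformation has rank at most two. On any finite interval of its parameter it has the form (1.2), or is constant, and Proposition 4 applies. The bound does not depend on the interval, so it extends to an infinite interval by monotone convergence. Statement (2.5) extends by taking a countable union.

It remains to examine the beginning, $t=\infty$, of subproblem (1). By the argument of Section 6, the preceding stage almost surely ends with independent tight rows and positive multipliers. Let $A$ consist of these rows, extended by column $j$, and let $b$ be their right sides. The expressions

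$$\lambda=(AR(t)^{-1}A')^{-1}b,\qquad x=R(t)^{-1}A'\lambda$$

are continuous functions of $1/(r_{jj}+t)$ at $0$, where they give the preceding solution. The same index set is therefore the tight set for all large $t$. No transition or degeneracy occurs at the junction.

Summing (3.6) over the subproblems, with $k\le2$, completes the proof. Q.E.D.

## 5. EXAMPLE: The exponent of $1/\sigma$ cannot be lowered

The example repeatedly folds an interval in half. Such constructions descend from Klee and Minty [12] and from Ben-Tal and Nemirovski [13]. The latter was used in [6] to obtain a smoothed lower bound with exponent $1/2$ for linear programs.

**Proposition 6.** For every $n\ge3$ there are $p=2n-3$ vectors $\bar g_i$ of length at most one and a positive diagonal matrix $R$ with the following property. If $0\le\sigma\le c\,2^{-n}n^{-4}$, then with probability at least $1/2$ the subproblem which introduces $x_n$ has at least $2^{n-2}-1$ transitions. This holds in the plain and in the augmented chain.

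*Proof:* Put $h=n-2$. For $j=1,\dots,h+1$ let

$$y_j=x_j-1,\qquad d_j=\frac{2^{-j}}{2h},\qquad r_{jj}=(h+2-j)2^{-j},$$

and let $r_{nn}=1/8$. Take the inequalities

$$y_{j+1}\ge\pm(y_j-d_j),\quad j=1,\dots,h,\qquad x_1+x_n\ge2. \tag{5.1}$$

Written in terms of $x$, their coefficient vectors have length at most $3$. We divide them by $3$ to obtain the $\bar g_i$, or, equivalently, use (5.1) with errors of standard deviation $3\sigma$.

First omit the errors. For any signs $s_1,\dots,s_h$, define

$$y_{h+1}=d_{h+1},\qquad y_j=d_j+s_jy_{j+1},\qquad x_n=2-x_1 .$$

Downward induction gives $d_{h+1}\le y_j\le2d_j-d_{h+1}<1/(2h)$. The last inequality of (5.1) is tight, as is the member with sign $s_j$ of the $j$'th pair. The other member has slack $2y_{j+1}\ge2^{-h}/(2h)$.

Let $\lambda_0$ be the multiplier of the last inequality, and $\lambda_j$ that of the tight member of the $j$'th pair. The optimality equations for $x_1,\dots,x_{h+1}$ are

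$$\lambda_h=r_{h+1,h+1}\,x_{h+1},\qquad\lambda_{j-1}=r_{jj}x_j+s_j\lambda_j,\quad j=1,\dots,h. \tag{5.2}$$

Since $\sum_{l=j+1}^{h+1}r_{ll}\le(h+1-j)2^{-j}$, their solution satisfies

$$\lambda_{j-1}\ge r_{jj}-\Big(1+\frac1{2h}\Big)(h+1-j)2^{-j}\ge2^{-j-1},\qquad j=1,\dots,h+1 .$$

Also $\|\lambda\|\le Ch$. The remaining equation is $(1/8+t)x_n=\lambda_0$. As $\lambda_0\ge1/4$ and $1/2\le x_n\le1$, it holds for some $t\ge1/8$. Thus each of the $2^h$ sign patterns is the tight set at some point of the subproblem.

Now add an error matrix of spectral norm $\delta\le c\,2^{-h}h^{-7/2}$. Keep $x_{h+1}$ fixed, and solve the $h+1$ tight equations for the other variables. Then solve the perturbed equations (5.2) for $\lambda$. Without errors, both systems have bidiagonal matrices with entries $\pm1$, whose inverses have norm at most $h+1$. Since $\|x\|\le C\sqrt h$ and $\|R\|\le Ch$, the point $x$ and the slacks change by at most $Ch^{3/2}\delta$, and $\lambda$ changes by at most $Ch^{7/2}\delta$.

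For small $c$, all the multipliers and all the other slacks remain positive, and the equation for $x_n$ still gives a positive $t$. This holds for all sign patterns at once. The error matrix has expected spectral norm at most $C\sigma\sqrt h$. Under the stated bound on $\sigma$, Markov's inequality shows that the required bound on $\delta$ holds with probability at least $1/2$.

Finally, replace $R$ by $\omega R$, $\omega>0$. This does not affect the plain path. In the augmented problem, after the objective is divided by $\omega$, the equation for $x_0$ makes it a constant multiple of $\omega\sum\lambda_j$. The combined linear system for $x$ and $\lambda$ therefore tends, as $\omega\to0$, to the nonsingular system just treated. The convergence is uniform over the sign patterns and the admitted errors. A sufficiently small fixed $\omega$ preserves all the strict inequalities. Q.E.D.

For $\sigma=c\,2^{-n}n^{-4}$ the expected number of transitions is thus at least $c/(n^4\sigma)$. No bound of the form $(np)^{C}\sigma^{-\gamma}$, with $\gamma<1$, can hold in Proposition 4 or 5. For $\sigma=0$ the example shows that the algorithm is exponential in the worst case.

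## 6. DEGENERACIES OF TYPES 2 AND 3: Proof of (2.5)

Zahl's degeneracy of Type 2 is linear dependence among the tight inequalities. Type 3 is a deletion of indices which his sufficient conditions fail to identify. Neither occurs when the tight rows are independent and every transition adds or deletes a single index at a simple zero. We show that this is almost surely the situation.

With probability one, any $m$ or fewer of the $a_i$ are independent, in the augmented case as well. Any $m$ of the equations $a_i'x=b_i$ then determine a point. Almost surely this point satisfies no further equation, because each $b_i$ has a density conditionally on all the other data. Hence every tight set has at most $m$ members, its rows are independent, and its multipliers are unique.

Fix $I$ with $|I|<m$, and $i\notin I$. The function $a_i'x_I(t)$ is rational in $t$ and does not involve $b_i$. Solving for $x_I$ in a basis of the subspace $S$ shows that its numerator and denominator have degree at most $m$. It has finitely many critical values, a constant function being regarded as having one. Almost surely $b_i$ avoids these values, and also the values at $0$, at $1$, and at any one prescribed $t$. Then

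$$\varphi_{I,i}(t)=a_i'x_I(t)-b_i$$

has at most $m$ zeros, all simple and none at these points. For a second index $i^*\notin I$, these zeros do not depend on $b_{i^*}$. Almost surely, therefore, $\varphi_{I,i}$ and $\varphi_{I,i^*}$ have no common zero. If $I$ is empty, $\varphi_{I,i}=-b_i$ has no zero at all. These statements hold simultaneously for the finitely many choices of $I$, $i$, $i^*$.

Now suppose $U$ is nonempty. Take any $t^*$, and let $I$ be the set of indices with positive multipliers at $t^*$. Then $x(t^*)=x_I(t^*)$. By the preceding paragraphs, at most one further inequality is tight.

If there is none, then for $t$ near $t^*$ the point $x_I(t)$ has positive multipliers and satisfies the other inequalities strictly. Thus $I(t)=I$ nearby.

If there is one, say $i$, then $I$ is nonempty and $\varphi_{I,i}$ changes sign at $t^*$. Where it is positive, $x_I(t)$ is the solution. Where it is negative, $x_{I\cup\{i\}}(t)$ is the solution: its multiplier $\lambda_i$ is positive by (2.3), and its other multipliers and slacks are positive by continuity.

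There are at most $2p^m$ pairs $(I,i)$, each with at most $m$ zeros. This proves (2.5). Q.E.D.
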